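# A Square-Root Law for the Norm of Bias Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

The bias classifier predicts with the constant term of the local affine map of a ReLU network. It is known to be universal, but how large must its weights be? We show that, on every data distribution with some spread in brightness, the path norm that a bias classifier needs for unit margin is the square root of the norm that an ordinary network needs, up to a small change in error. For tasks whose labels ignore brightness, we also determine how the saving shrinks as more accuracy and adversarial robustness are required. The saving has a statistical price. Learning bias classifiers of norm $R$ to error $\epsilon$ takes $\tilde\Theta(R^3/\epsilon^3)$ samples with one hidden layer and $\tilde\Theta(R^4/\epsilon^3)$ at any larger fixed depth. Ordinary networks need only $\tilde O(R^2/\epsilon)$.

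## 1 Introduction

The size of the weights is a central measure of complexity for overparameterized networks. A network that fits its data with unit margin and small norm generalizes however wide it is (Bartlett, 1998; Neyshabur et al., 2015; Golowich et al., 2018).

Yu & Gao (2021) proposed a different way to read a label from a network; see also the later version (ITS). A ReLU network is locally affine, $F(x)=W_xx+B_x$, and the *bias classifier* uses $B_F(x)=B_x$. Adding a random linear map to $F$ leaves $B_F$ unchanged and randomizes the gradient, which makes certain gradient attacks no better than noise. Theorem 4 of (ITS) shows that bias classifiers represent every classification function outside a set of volume $\epsilon$.

That theorem does not bound the weights. The usual margin theory does not apply either, because $B_F$ is a discontinuous function built from derivatives of $F$. This leads to the following question.

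**Question. For a given task, how does the norm needed by a bias classifier compare with the norm needed by an ordinary network?**

We answer it for two classes and the $\ell_1$ path norm, with no restriction on width. Write $R_{\rm ord}$ and $R_{\rm bias}$ for the two least norms.

First, we prove a square-root law. An ordinary network of norm $R$ can be turned into a bias classifier of norm $O(\sqrt{R/\epsilon})$. Conversely, a bias classifier of norm $R$ can be turned into an ordinary network of norm $O(R^2/\epsilon)$. Each conversion adds error at most $\epsilon$, and the constants depend only on the distribution of brightness. So the exponent $1/2$ is correct task by task.

Second, for brightness-invariant tasks, we give upper and lower bounds of the common form
$$R_{\rm bias}\approx\min\Big\{R_{\rm ord},\ \sqrt{R_{\rm ord}/\epsilon}+\rho R_{\rm ord}/\epsilon\Big\}$$
at error $\epsilon$ and adversarial budget $\rho$.

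Finally, we determine the sample complexity of norm-bounded bias classifiers up to logarithms. The exponent of the norm is 3 for one hidden layer and 4 for two or more.

## 2 Related Work

**Expressive Power.** The universality proof in (ITS) identifies bias parts of shallow ReLU networks with shallow step networks. Norms of shallow step and ReLU networks are compared by Caragea et al. (2023). Our comparison is two-sided, holds for each task, and allows any depth.

We use three known ideas. A low sawtooth can prescribe a derivative outside a small set, as in the Lusin-type theorem of Alberti (1991). Taking positive parts preserves bounded variation of the derivative (Savaré, 1996), and Nakhleh & Nowak (2026) bound the variation of norm-bounded deep networks along lines; Lemma 3 is a version of these results for the bias part. Lastly, ReLU networks are differences of convex functions (Zhang et al., 2018).

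**Generalization of Derivatives.** Yang et al. (2023) give nearly optimal VC bounds for derivatives of ReLU networks, and these grow with the width. Foster et al. (2018) show that dimension-free uniform convergence of parameter gradients fails for a single ReLU, and recover it under a margin assumption. To our knowledge, Theorems 11 and 12 are the first matching width-independent bounds for a classifier built from input derivatives of deep ReLU networks.

**Small Norm and Robustness.** Frei et al. (2023) show that the implicit bias of training makes shallow ordinary networks non-robust on clustered data. Our trade-off concerns bias classifiers and holds for every brightness-invariant task.

## 3 Bias Classifiers of Bounded Norm

This section defines the two costs and proves the square-root law.

### 3.1 Norm, margin and brightness

Let $\mathbb I=[0,1]$ and $\sigma=\mathrm{ReLU}$. Data $(x,y)\in\mathbb I^n\times\{\pm1\}$ are drawn from a distribution $\mathcal D$. The brightness of $x$ is $\bar x=\frac1n\sum_ix_i$. The letters $c,C$ denote positive absolute constants.

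Define classes of functions on $[0,\infty)^n$, using finite sums, by
$$\mathcal N_0=\{w\cdot x+b:\|w\|_1+|b|\le1\},\qquad
\mathcal N_L=\Big\{\sum_ia_i\sigma(g_i):g_i\in\mathcal N_{L-1},\ \sum_i|a_i|\le1\Big\}.$$
After rescaling neurons, $R\mathcal N_L$ is the set of networks with $L$ hidden layers and $\ell_1$ path norm at most $R$, biases included. Since $x_i=\sigma(x_i)$ and $1=\sigma(1)$, we have $\mathcal N_{L-1}\subset\mathcal N_L$. We say that $F$ has *norm at most $R$* if $F\in R\mathcal N_L$ for some $L$.

For $s>0$ put $F_s(x)=sF(x/s)$. This is the network $F$ with every bias multiplied by $s$. We define $B_F$ by the right derivative
$$B_F(x)=\partial_s^+F_s(x)\big|_{s=1},\qquad\text{so that}\qquad B_F(x/s)=\partial_s^+F_s(x).\tag{1}$$
Wherever $F$ is differentiable, this is the bias part $F(x)-\nabla F(x)\cdot x$.

For $F\in R\mathcal N_L$ and $0<|h|\le1/2$, the difference quotient is an ordinary network:
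$$D_hF(x)=\frac{F_{1+h}(x)-F(x)}h=\frac1h\int_1^{1+h}B_F(x/s)\,ds,\qquad D_hF\in\frac{3R}{|h|}\mathcal N_L.\tag{2}$$

**Definition 1.** *The margin error of a function $H$ at budget $\rho\ge0$ is*
$$\mathcal E_\rho(H)=\mathbb P\big(yH(z)<1\text{ for some }z\in\mathbb I^n\text{ with }\|z-x\|_\infty\le\rho\big).$$
*Let $R_{\rm ord}(\epsilon,\rho)$ be the infimum of the norms of networks $f$ with $\mathcal E_\rho(f)\le\epsilon$. Let $R_{\rm bias}(\epsilon,\rho)$ be the infimum of the norms of networks $F$ with $\mathcal E_\rho(B_F)\le\epsilon$.*

**Definition 2.** *For $\kappa\ge2$, $\mathcal D$ is $\kappa$-regular if, given the direction $x/\|x\|_\infty$, the variable $\log\|x\|_\infty$ has density at most $\kappa$.*

Dividing nonzero images by an independent uniform factor in $[1,2]$ makes any distribution 2-regular. The uniform distribution on $\mathbb I^n$, $n\ge2$, is $n$-regular.

**Lemma 3.** *If $F$ has norm at most $R$, then $|B_F|\le R$, and for every $x$ the function $s\mapsto B_F(x/s)$ has total variation at most $2R$ on $(0,\infty)$.*

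The proof is in Appendix A. A function $b$ on $\mathbb R$ of total variation $V$ satisfies $\int|b(u+t)-b(u)|\,du\le V|t|$. Hence, for $\kappa$-regular $\mathcal D$,
$$\mathbb E\,|B_F(x/s)-B_F(x/s')|\le2\kappa R\,|\log(s/s')|.\tag{3}$$

### 3.2 The square root of the norm is sufficient

Define
$$\Psi_{\epsilon,\rho}(R)=\min\{R,\ \sqrt{R/\epsilon}+\rho R/\epsilon\}.$$

**Theorem 4.** *Let $\epsilon,\beta\in(0,1]$, $\rho\ge0$, and $f\in R\mathcal N_L$ with $R,L\ge1$. For every $\mathcal D$ there is $F\in1600\beta^{-2}\Psi_{\epsilon,\rho}(R)\,\mathcal N_{L+1}$ with*
$$\mathcal E_\rho(B_F)\le\mathcal E_\rho(f)+\mathbb P(\bar x<\beta)+\epsilon.$$

**Proof Idea.** A sawtooth in the brightness, of height $T$, can have bias part 1 on most inputs at a cost of about $1/T$. The scaled network $Tf$, which costs $TR$, is large enough to switch the sign of this sawtooth. We balance the two costs.

*Proof.* Put
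$$T=\frac1{\beta\sqrt{\epsilon R}}+\frac{8\rho}{\beta^2\epsilon}.$$
Since $R\min\{1,T\}\le8\beta^{-2}\Psi_{\epsilon,\rho}(R)$, it is enough to reach norm $200R\min\{1,T\}$.

If $T>1$, take $F=\sigma(2f+1)-\sigma(2f-1)-1$, of norm at most $7R$. It equals the constant $y$ near every $z$ with $yf(z)\ge1$, so $yB_F(z)=1$ there.

Now let $T\le1$, which implies $\rho\le\beta/2$. Put $\theta=\epsilon/2$. A *tooth* rises from 0 with slope 1 over a length $(1-\theta)T$, then falls linearly to 0 over a length $\theta T$. Let $p$ consist of $K=\lceil2/(\beta T)\rceil+1\le4/(\beta T)$ consecutive teeth, starting at a uniformly random point of $[0,T]$. The teeth cover $[1,2/\beta]$ and extend beyond its right end. We can write
$$p(v)=\sum_kc_k\sigma(v-v_k),\qquad 0\le v_k\le5/\beta,\qquad\sum_k|c_k|\le2K/\theta.$$

Let $\phi(z)=\sum_kc_k\sigma(1-v_k\bar z)$, which equals $\bar z\,p(1/\bar z)$ for $\bar z>0$. Its norm is at most
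$$\frac6\beta\cdot\frac{2K}\theta\le\frac{96}{\beta^2\epsilon T}\le96RT.$$
On $\mathbb I^n$ we have $0\le\phi\le(1-\theta)T$, and (1) gives $B_\phi(z)=\partial^+p(1/\bar z)$. Set
$$F=|Tf+\phi|-|Tf|.$$
As $|g|=\sigma(g)+\sigma(-g)$, we have $F\in196RT\,\mathcal N_{L+1}$. If $yf(z)\ge1$, then $F=y\phi$ near $z$, and so $yB_F(z)=\partial^+p(1/\bar z)$.

Fix $(x,y)$ such that $\bar x\ge\beta$ and $yf\ge1$ on the $\rho$-ball of $x$. For $z$ in this ball, $1/\bar z$ lies in $[1,2/\beta]$ and within $2\rho/\beta^2$ of $1/\bar x$. This range meets a falling piece of $p$ with probability at most $\theta+4\rho/(\beta^2T)\le\epsilon$. Otherwise $yB_F=1$ on the whole ball. By Fubini's theorem, some starting point gives the stated error. $\square$

### 3.3 The square root of the norm is necessary

**Theorem 5.** *Let $\mathcal D$ be $\kappa$-regular, $\epsilon\in(0,1]$, and $F\in R\mathcal N_L$ with $R\ge1$. There is $f\in(24\kappa R^2/\epsilon)\mathcal N_L$ with $\mathcal E_0(f)\le\mathcal E_0(B_F)+\epsilon$.*

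*Proof.* Take $h=\epsilon/(4\kappa R)$ and $f=2D_hF$. Equation (2) gives the norm. By (2) and (3), $\mathbb E|D_hF-B_F|\le2\kappa Rh=\epsilon/2$. So $|D_hF-B_F|\le1/2$ with probability at least $1-\epsilon$. On this event, $yB_F\ge1$ implies $yf\ge1$. $\square$

Together the two theorems give the **square-root law**. If $\mathcal D$ is $\kappa$-regular and $\bar x\ge\beta$ almost surely, then for $\eta\in[0,1)$ and $\epsilon\in(0,1]$,
$$R_{\rm bias}(\eta+\epsilon,0)\le\frac{1600}{\beta^2}\sqrt{\frac{R_{\rm ord}(\eta,0)}\epsilon},\qquad
R_{\rm bias}(\eta,0)\ge\sqrt{\frac{\epsilon\,R_{\rm ord}(\eta+\epsilon,0)}{24\kappa}}.$$

**Remark 6.** Regularity cannot be dropped. Suppose that all images have brightness exactly $\beta$. In the proof of Theorem 4, take $T=1/R$ and let $p$ be one tent of slopes $\pm1$ and height $T/2$, starting at $1/\beta$. Then $F$ has norm at most $4+24/\beta$, whatever $R$ is. So two hidden layers and bounded norm fit every labeling of every finite set of such images with unit margin.

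## 4 The Cost of Accuracy and Robustness

The sawtooth makes errors on thin bands of brightness. This section shows that the resulting trade-off is unavoidable.

**Definition 7.** *$\mathcal D$ is brightness-invariant if it is the law of $(x/s,y)$, where $(x,y)$ has an arbitrary law $\mathcal D_0$ on $\mathbb I^n\times\{\pm1\}$ and $s$ is independent and uniform on $[1,2]$.*

**Theorem 8.** *Let $\mathcal D$ be brightness-invariant, with brightness at least $\beta$ almost surely. For $0<2\epsilon\le\delta<1$ and $0\le\rho\le1$,*
$$\frac\delta{96}\,\Psi_{\epsilon,\rho}\big(R_{\rm ord}(\delta,0)\big)\ \le\ R_{\rm bias}(\epsilon,\rho)\ \le\ \frac{3200}{\beta^2}\,\Psi_{\epsilon,\rho}\big(R_{\rm ord}(\epsilon/2,\rho)\big).$$

For fixed $\delta$ and $\beta$, the bounds match uniformly in $\epsilon$ and $\rho$ whenever the two ordinary costs are comparable. Example 14 is such a case.

**Proof Idea.** We average $B_F$ over a window of brightness. A small error set spoils the average only if $B_F$ makes a large excursion there, and Lemma 3 limits these excursions. Robustness also limits the number of error bands. Both effects allow a longer window, which gives a cheaper ordinary network. Appendix B has the details and also proves the next theorem.

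The next result concerns actual misclassification under an attack that only darkens the image.

**Theorem 9.** *Let $\mathcal D$ be brightness-invariant, $F\in R\mathcal N_L$, $\mathcal E_0(B_F)\le\epsilon$, and $0<\rho\le1/2$. Then*
$$\mathbb P\big(yB_F(tx)>0\text{ for all }t\in[1-\rho,1]\big)\le\sup_{f\in(6R/\rho)\mathcal N_L}\mathbb P\big(yf(x)\ge1\big)+4\epsilon+2\rho.$$

The left side is at least the $\ell_\infty$ adversarial accuracy at budget $\rho$. It is unchanged by the random linear map of (ITS).

**Remark 10.** Convex losses such as cross-entropy do not see the saving. For convex $\ell$ and brightness-invariant $\mathcal D$, Jensen's inequality and (1) give
$$\mathbb E_{\mathcal D}\,\ell(yB_F(x))\ge\mathbb E_{\mathcal D_0}\,\ell\big(y(F_2-F)(x)\big).$$
If $F$ has norm at most $R$, then $F_2-F$ has norm at most $3R$.

## 5 Sample Complexity of the Bias Classifier

Let $\mathbb P_M$ be the empirical distribution of $M$ independent samples, and let $\Lambda=(L+\log2n)\log^2(2M)$.

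**Theorem 11.** *Let $\mathcal D$ be $\kappa$-regular and $R,L\ge1$. Then*
$$\mathbb E\sup_{F\in R\mathcal N_L}\big[\mathbb P(yB_F\le0)-3\,\mathbb P_M(yB_F<1)\big]\le C\Big(\frac{\kappa^2L^4R^4\Lambda}M\Big)^{1/3}.$$
*For $L=1$, the factor $R^4$ can be replaced by $R^3$.*

Call $\mathcal D$ *realizable* if some $F\in R\mathcal N_L$ has $\mathcal E_0(B_F)=0$. In that case, Theorem 11 bounds the expected error of every learner that returns $F\in R\mathcal N_L$ with unit bias margin on the sample. No learner does substantially better, even if it may return any classifier.

**Theorem 12.** *Let $\kappa\ge2$, $R\ge55$, $0<\epsilon\le1/10$ and $n\ge\kappa^2R^4/\epsilon^2$. Suppose that a learner using $M$ samples has expected error at most $\epsilon$ on every realizable $\kappa$-regular distribution. Then $M\ge c\kappa^2R^3/\epsilon^3$ if $L=1$, and $M\ge c\kappa^2R^4/\epsilon^3$ if $L\ge2$.*

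The proofs are in Appendices C and D. Table 1 compares these results with the known bound for ordinary networks (Srebro et al., 2010; Golowich et al., 2018).

Table 1: Samples needed for error $\epsilon$ at norm $R$, unit margin and fixed depth.

| Classifier | Samples |
|---|---|
| Ordinary network | $\tilde O(R^2/\epsilon)$ |
| Bias classifier, one hidden layer | $\tilde\Theta(\kappa^2R^3/\epsilon^3)$ |
| Bias classifier, two or more hidden layers | $\tilde\Theta(\kappa^2R^4/\epsilon^3)$ |

**Remark 13.** For $L\ge2$, high dimension is not essential. The lower bound already holds with $n=O(\log(\kappa R/\epsilon))$, at the loss of a factor $O(n^4)$. See the end of Appendix D.

## 6 Examples

**Example 14 (alternating rays).** For $K\ge4$, let $\mathcal D_0$ be uniform on the points $(1,k/K)$ with labels $(-1)^k$, $1\le k\le K$. Form $\mathcal D$ as in Definition 7. For $0<\epsilon\le1/16$ and $\rho\le1/(20K)$,
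$$R_{\rm bias}(\epsilon,\rho)=\Theta\big(\min\{K^2,\ K/\sqrt\epsilon+\rho K^2/\epsilon\}\big).$$
By Theorem 8, it suffices to show that $R_{\rm ord}(0,\rho)\le CK^2$ and $R_{\rm ord}(1/8,0)\ge K^2/8$.

For the first bound, let $q$ be the zigzag with slopes $\pm2K$ and $q(k/K)=(-1)^k$ for $0\le k\le K$. The network $f(z)=4z_1q(z_2/z_1)$ has norm $O(K^2)$. Within distance $\rho$ of the data on the $k$-th ray,
$$yf(z)\ge4\big(z_1-2K|z_2-kz_1/K|\big)\ge4(1/2-5K\rho)\ge1.$$

For the second, let $f$ have norm at most $R$ and $\mathcal E_0(f)\le1/8$. For some $s$, at most $K/8$ of the points $(1,k/K)/s$ lack unit margin. Then at least $K-2-3K/8\ge K/8$ consecutive triples have it. Each triple forces variation at least $4K$ in the slope of $\lambda\mapsto f((1,\lambda)/s)$, and each jump of the slope is counted at most twice. Lemma 16 gives $2R\ge K^2/4$.

**Example 15 (arbitrary labels).** Let $H$ be the Sylvester–Hadamard matrix of order $d$, with rows $H_j$. Let $x^j=(1,(\mathbf 1+H_j)/2)\in\{0,1\}^{d+1}$, and call the first pixel $x_0$. For $\omega\in[-1,1]^d$, the vector $w=H^{-1}\omega$ has $\|w\|_2\le1$. Therefore
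$$\ell_\omega(x)=\sum_{i=1}^dw_i(2x_i-x_0)\quad\text{satisfies}\quad\ell_\omega(x^j)=\omega_j,\qquad\ell_\omega\in3\sqrt d\,\mathcal N_0.\tag{4}$$
Give the $x^j$ equal mass and labels $y_j$, and form $\mathcal D$ as in Definition 7. The two classes are at $\ell_\infty$ distance at least $1/2$. Require margin error at most $0.01$.

(i) *Two hidden layers and norm $O(d^{1/4})$ suffice for every labeling.* Apply Theorem 4 to $2\ell_y$ with $\beta=1/4$.

(ii) *One hidden layer needs norm $\Omega(d^{1/3}/\log d)$ for some labeling.* Suppose that norm $R$ suffices for all labelings. By Theorem 11, minimizing the empirical margin error on $d/2$ samples gives expected error at most $0.03+CRd^{-1/3}\log d$. For uniformly random labels this error is at least $1/4$, because at least half of the images are unseen. In particular, the extra layer in Theorem 4 is necessary when $L=1$.

(iii) *For some labeling, all classifiers as in (i) have adversarial accuracy at most $0.54+o(1)$ at budget $\rho=d^{-1/4}\log d$.* Use $\mathbf 1[yf\ge1]\le(1+y\,\mathrm{clip}_{[-1,1]}f)/2$. Averaging over random labels, contraction and (5) below bound the supremum in Theorem 9 by
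$$\frac12+C\frac R\rho\sqrt{\frac{\log d}d}=\frac12+o(1).$$

## 7 Conclusion

Reading the label from the bias part lets a network of norm $R$ do the work of an ordinary network of norm about $R^2$, and no more. The gain comes from thin bands of brightness on which the classifier errs, and it disappears when high accuracy or robustness is required. The added capacity raises the exponent of the norm in the sample complexity from 2 to 3 or 4.

**Limitations and Future Research.** We treat two classes and the $\ell_1$ path norm, and we do not analyze which network gradient training finds. The two sides of Theorem 8 use ordinary costs at different errors and budgets, so they can differ on tasks where those costs are far apart. The dependence on depth in Theorem 11 is not optimized. We do not know whether the extra layer in Theorem 4 is needed when $L\ge2$.

## A Proof of Lemma 3

Let $p$ be continuous and piecewise linear on $(0,\infty)$, with successive slopes $c_1,\dots,c_k$. Let $V(p)$ be the total variation of the sequence $0,c_1,\dots,c_k,0$. This is a seminorm, and $|c_i|\le V(p)/2$. So Lemma 3 follows from (1) and the next lemma.

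**Lemma 16.** *Let $F$ have norm at most $R$, $x\in[0,\infty)^n$ and $v\in\mathbb I^n$. Both $s\mapsto F_s(x)$ and $s\mapsto F(x+sv)$ have $V\le2R$.*

*Proof.* For $F\in\mathcal N_0$, both functions are affine with slope in $[-1,1]$. Both constructions commute with $\sigma$ and with linear combinations. By induction on depth, it suffices to show that $V(\sigma(p))\le V(p)$.

Subdivide at the endpoints of the components of $\{p<0\}$. On a component with both endpoints in $(0,\infty)$, the first slope is negative and the last is positive. So a 0 can be inserted between two of its consecutive slopes without changing the variation. Do this, and delete the other slopes of the component. For a component that reaches $0$ or $\infty$, delete all its slopes.

Deleting terms never increases variation. Up to repeated terms, the resulting sequence is that of $\sigma(p)$. $\square$

## B Proofs of Section 4

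*Proof of Theorem 8.* The upper bound is Theorem 4 with $\epsilon/2$, since $\Psi_{\epsilon/2,\rho}\le2\Psi_{\epsilon,\rho}$.

For the lower bound, let $F$ have norm at most $R$ and $\mathcal E_\rho(B_F)\le\epsilon$. Let $0<h\le1/2$. Fix $(x,y)$ from $\mathcal D_0$ and put
$$b(s)=yB_F(x/s),\qquad Z=\{s\in[1,2]:b(s)<1\}.$$
Let $Z_\rho$ be the set of points of $[1,2]$ within $\rho$ of a point of $Z$, and let $e$ be its length. Since $\|x/s-x/s'\|_\infty\le|s-s'|$, every $s\in Z_\rho$ is counted in $\mathcal E_\rho(B_F)$. Hence $\mathbb Ee\le\epsilon$.

For $s\in[1,2-2h]$, the window $J_s=[s,s+sh]$ lies in $[1,2]$ and has length between $h$ and $2h$. By (2), $yD_hF(x/s)$ is the mean of $b$ on $J_s$. Call such an $s$ *bad* if this mean is below $1/2$. We bound the length of the bad set in two ways.

*By variation.* Let $e_s$ be the length of $Z\cap J_s$, and let $v_s$ be the variation of $b$ on $J_s$. Each point belongs to $J_s$ for a set of $s$ of length at most $2h$. With Lemma 3, this gives
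$$\int e_s\,ds\le2he,\qquad\int v_s\,ds\le4hR.$$
If $s\notin Z$, then $b\ge1-v_s$ on $J_s$, and $b\ge1$ on $J_s\setminus Z$. So the mean is at least $1-e_sv_s/h$, and a bad $s\notin Z$ has $e_sv_s>h/2$. By the Markov and Cauchy–Schwarz inequalities, the bad set has length at most
$$e+\sqrt{2/h}\int\sqrt{e_sv_s}\,ds\le e+4\sqrt{heR}.$$

*By robustness.* If $\rho>0$, every component of $Z_\rho$ has length at least $\rho$, so there are at most $e/\rho$ components. A bad window meets $Z$. Thus a bad $s$ lies in a component or within $2h$ to its left, and the bad set has length at most $e+2he/\rho$.

Adding the omitted range of $s$ and averaging over $(x,y)$ gives
$$\mathcal E_0(2D_hF)\le2h+\epsilon+\min\{4\sqrt{h\epsilon R},\ 2h\epsilon/\rho\},$$
where the last entry is infinite if $\rho=0$. The right side is at most $\delta$ for
$$h=\min\Big\{\frac\delta8,\ \max\Big\{\frac{\delta^2}{256\epsilon R},\ \frac{\delta\rho}{8\epsilon}\Big\}\Big\}.$$
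So $R_0=R_{\rm ord}(\delta,0)$ is at most $6R/h$. If $h=\delta/8$, then $R\ge\delta R_0/48$. Otherwise we get both $R\ge\frac\delta{48}\sqrt{R_0/\epsilon}$ and $R\ge\frac\delta{48}\rho R_0/\epsilon$. In either case $R\ge\frac\delta{96}\Psi_{\epsilon,\rho}(R_0)$. $\square$

*Proof of Theorem 9.* Use the same notation with $h=\rho$, but let $e$ be the length of $Z$. Suppose that $s\le2-2h$ and that $x/s$ is classified correctly under all the stated darkenings. Then $b>0$ on $J_s$, because $1/(1+h)\ge1-\rho$.

The mean of $b$ on $J_s$ is then at least $1-e_s/h$. This is at least $1/2$ unless $e_s>h/2$, which happens on a set of $s$ of length at most $4e$. Average over $(x,y)$ and take $f=2D_hF$. $\square$

## C Proof of Theorem 11

We use symmetrization, contraction and Massart's finite class lemma (Shalev-Shwartz & Ben-David, 2014, Chapter 26), together with two further results.

* Golowich et al. (2018, Theorem 2), applied to the inputs $(x,1)$: for $x_1,\dots,x_k\in\mathbb I^n$ and independent uniform signs $\xi_j$,
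$$\mathbb E\sup_{g\in\mathcal N_L}\sum_{j=1}^k\xi_jg(x_j)\le2\sqrt{k\,(L+2+\log(n+1))}.\tag{5}$$
* The quasipolynomial Sauer–Shelah–Perles lemma of Alon et al. (2021): if a class of partial 0/1 functions on $k\ge2$ points has VC dimension at most $d$, with $d\ge1$, then some set of at most $\exp(Cd\log^2k)$ total functions contains an extension of each of them.

**Lemma 17.** *For $F\in\mathcal N_L$ there is $\Phi\in L\mathcal N_L$ such that $\Phi+F$ and $\Phi-F$ are convex.*

*Proof.* For $L=0$ take $\Phi=0$. Let $F=\sum_ia_i\sigma(g_i)$, and let $\Phi_i$ be given for $g_i$ by induction. Put $\Phi_i'=\Phi_i+\sigma(-g_i)\in L\mathcal N_L$. Both
$$\Phi_i'+\sigma(g_i)=\max\{\Phi_i+g_i,\Phi_i-g_i\}\qquad\text{and}\qquad\Phi_i'-\sigma(g_i)=\Phi_i-g_i$$
are convex. Take $\Phi=\sum_i|a_i|\Phi_i'$. $\square$

The next lemma is the usual double-sample margin bound, in the two directions that we need.

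**Lemma 18.** *Let $K\ge1$ and $a\in\mathbb R$. Let $H$ range over $K\mathcal N_L$, or over the functions $yg(x)$ with $g\in K\mathcal N_L$. Then*
$$\mathbb E\sup_H\big[\mathbb P(H\ge a+\tfrac14)-3\,\mathbb P_M(H>a)\big]\le CK^2\Lambda/M.$$
*The same holds with $\mathbb P$ and $\mathbb P_M$ exchanged.*

*Proof.* Take two independent samples $(z_j)$ and $(z_j')$. By Jensen's inequality, both quantities are at most
$$\frac1M\,\mathbb E\sup_H\sum_j\big(\mathbf 1[H(z_j')\ge a+\tfrac14]-3\cdot\mathbf 1[H(z_j)>a]\big).$$
Condition on the unordered pairs $\{z_j,z_j'\}$. Associate with $H$ the partial function that is 1 where $H\ge a+1/4$ and 0 where $H\le a$. If $d$ points are shattered, then (5) gives $d/8\le2K\sqrt{d(L+2+\log(n+1))}$. Hence there are $N\le\exp(CK^2\Lambda)$ total functions $u$ such that every $H$ satisfies $\mathbf 1[H\ge a+\frac14]\le u\le\mathbf 1[H>a]$ for one of them.

The orders within the pairs are independent and uniform. Since $e^{1/2}+e^{-3/2}<2$, each $u$ satisfies
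$$\mathbb E\exp\Big(\tfrac12\sum_j\big(u(z_j')-3u(z_j)\big)\Big)\le1.$$
So the expected maximum of these $N$ sums is at most $2\log N$. $\square$

**Lemma 19.** *Let $\mathcal D$ be $\kappa$-regular, and put $\psi_g=B_{\sigma(g)}$. With $L=1$ in the definition of $\Lambda$,*
$$\mathbb E\sup_{g\in\mathcal N_0}\Big|\frac1M\sum_j\xi_j\psi_g(x_j)\Big|\le C(\kappa^2\Lambda/M)^{1/3}.$$

*Proof.* Put $h_0=(\Lambda/(\kappa M))^{1/3}$, so that the claimed bound is $C\kappa h_0$. Since $|\psi_g|\le1$, we may assume $h_0\le1$.

We discretize by Maurey's sampling argument. For $h\in[h_0,1]$, let $\mathcal T_h$ be the set of averages of $\lceil2h^{-2}\log(4M+4)\rceil$ functions, each a signed coordinate function or a constant in $\{0,\pm1\}$. Then $\log|\mathcal T_h|\le C\Lambda/h^2$. By Hoeffding's inequality, for every sample and every $g\in\mathcal N_0$, some $g'\in\mathcal T_h$ is within $h$ of $g$ at $0,x_1,\dots,x_M$.

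Let $b=g(0)$ and $b'=g'(0)$. The function $\psi_g$ equals $b$ where $g>0$, equals 0 where $g<0$, and takes one of these two values where $g=0$. So, on the sample,
$$|\psi_g-\psi_{g'}|\le h+q_{g'},\qquad q_{g'}=|b'|\,\mathbf 1[|g'|\le h].$$

We claim that $\mathbb Eq_{g'}\le4\kappa h$. This is clear if $|b'|\le2h$. Otherwise, given the direction of $x$, the condition $|g'|\le h$ confines $\log\|x\|_\infty$ to an interval of length
$$\log\frac{|b'|+h}{|b'|-h}\le\frac{4h}{|b'|},$$
and regularity proves the claim. Since $0\le q_{g'}\le1$, we get $\mathbb Ee^{q_{g'}}\le e^{8\kappa h}$. Therefore $Z(h)=h+\max_{g'\in\mathcal T_h}\mathbb P_Mq_{g'}$ satisfies
$$\mathbb EZ(h)\le h+8\kappa h+\frac{\log|\mathcal T_h|}M\le C\kappa h.$$

Let $h_i=2^ih_0$, and let $I$ be the last index with $h_I\le1$. For $i\le I$, let $g_i\in\mathcal T_{h_i}$ approximate $g$ as above, and put $Z_i=Z(h_i)$. Put $g_{I+1}=0$ and $Z_{I+1}=1$. Then $\mathbb P_M|\psi_g-\psi_{g_i}|\le Z_i$ and $\mathbb EZ_i\le C\kappa h_i$ for all $i\le I+1$. Write
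$$\psi_g=(\psi_g-\psi_{g_0})+\sum_{i=0}^I(\psi_{g_i}-\psi_{g_{i+1}}).$$
The $i$-th summand ranges over at most $\exp(C\Lambda/h_i^2)$ functions, each with empirical second moment at most $2(Z_i+Z_{i+1})$. Massart's lemma and Jensen's inequality bound the expectation in the lemma by
$$C\kappa h_0+C\sum_{i=0}^I\sqrt{\frac{\kappa\Lambda}{h_iM}}\le C\kappa h_0.\qquad\square$$

*Proof of Theorem 11.* For $L=1$, the function $B_F/R$ lies in the absolutely convex hull of the $\psi_g$. The ramp $\min\{1,\sigma(1-t)\}$ is 1-Lipschitz and lies between $\mathbf 1[t\le0]$ and $\mathbf 1[t<1]$. Symmetrization, contraction and Lemma 19 give the bound $CR(\kappa^2\Lambda/M)^{1/3}$.

For general $L$, put $h=(LR\Lambda/(\kappa M))^{1/3}$. The claimed bound is $C\kappa LRh$, so we may assume $h\le1/2$. Given $F$, take $\Phi\in LR\mathcal N_L$ from Lemma 17 and put
$$Q=D_h\Phi-D_{-h}\Phi\in(6LR/h)\mathcal N_L.$$
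If $G$ is convex, then so is its perspective $s\mapsto G_s(x)$, and hence $D_{-h}G\le B_G\le D_hG$. Applying this to $\Phi\pm F$ and to $\Phi$ gives
$$|D_hF-B_F|\le D_h\Phi-B_\Phi\le Q.$$
Convexity also gives $Q(x)\le B_\Phi(x/(1+h))-B_\Phi(x/(1-h))$. By (3), $\mathbb EQ\le6\kappa LRh$, so $\mathbb P(Q>1/4)\le24\kappa LRh$. Moreover,
$$\mathbb P(yB_F\le0)\le\mathbb P(yD_hF\le\tfrac14)+\mathbb P(Q>\tfrac14),$$
$$\mathbb P_M(yD_hF<\tfrac12)\le\mathbb P_M(yB_F<1)+\mathbb P_M(Q\ge\tfrac12).$$

Apply Lemma 18 to $-yD_hF$ with $a=-1/2$, and its exchanged form to $Q$ with $a=1/4$. Together with the last two inequalities, this gives, simultaneously for all $F$,
$$\mathbb P(yB_F\le0)-3\,\mathbb P_M(yB_F<1)\le240\kappa LRh+\Delta.$$
Here $\Delta$ does not depend on $F$, and $\mathbb E\Delta\le CL^2R^2\Lambda/(h^2M)=C\kappa LRh$. $\square$

## D Proof of Theorem 12

Put
$$K=\lfloor R/55\rfloor,\qquad\tau=2/\kappa,\qquad\theta=5\epsilon,\qquad a=\theta\tau/K.$$
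For $1\le k\le K$, let $s_k=1+(k-1)\tau/K$ and $J_k=[s_k,s_k+a)$. Since $\theta\le1/2$, the intervals $[s_k,s_k+2a)$ are disjoint subsets of $[1,1+\tau]$.

The input is $x^j/s$. Here $x^j$ is uniform among the $d$ images of Example 15, padded with zeros, and $s$ is independent and uniform on $[1,1+\tau]$. This distribution is $\kappa$-regular. The label is the sign of $B_F$ for one of the networks below. Both choices of $d$ satisfy $d+1\le n$.

**One hidden layer.** Let $d$ be the largest power of two with $a\sqrt d\le1$. For $\omega_1,\dots,\omega_K\in\{0,1\}^d$, put
$$F(x)=1-2\sum_{k=1}^K\big[\sigma(1-s_kx_0)-\sigma(1-s_kx_0-a\ell_{\omega_k}(x))\big].$$
By (4), its norm is at most $19K\le R$. By (1),
$$B_F(x^j/s)=1-2\sum_k\omega_{kj}\mathbf 1[s\in J_k].$$
So the margin is 1. There are $N=Kd\ge c\kappa^2R^3/\epsilon^2$ bits, and each decides the label on its own region of mass $\theta/N$.

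**Two hidden layers.** Let $d$ be the largest power of two with $a\sqrt d\le K$. For $\omega\in\{0,1\}^d$, put
$$\phi(x)=\sum_{k=1}^K\big[\sigma(1-s_kx_0)-2\sigma(1-(s_k+a)x_0)+\sigma(1-(s_k+2a)x_0)\big],$$
$$F=1-2\phi+2\sigma(\phi-a\ell_\omega).$$
The norm of $\phi$ is at most $12K$, so $F\in55K\mathcal N_2\subset R\mathcal N_2$. The function $p(s)=\phi_s(x^j)$ is a train of tents of height $a$, rising on the intervals $J_k$. We have
$$F_s(x^j)=s-2\min\{p(s),a\omega_j\}=s-2\omega_jp(s).$$
Thus $B_F(x^j/s)=-1$ if $\omega_j=1$ and $s\in\bigcup_kJ_k$. Otherwise it is 1 or 3. There are $N=d\ge c\kappa^2R^4/\epsilon^2$ bits, and again each decides the label on its own region of mass $\theta/N$.

**Conclusion of the proof.** In either case, choose the bits independently and uniformly. If $M\le N/(2\theta)$, each region contains no sample with probability at least $1/2$. The label of an unseen region is independent of the sample. So the expected error of the learner, averaged over the bits, is at least $\theta/4>\epsilon$. Hence $M>N/(10\epsilon)$. $\square$

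**Proof of Remark 13.** Take $d=2^r$ and $x^j=(1,j)$ with $j\in\{0,1\}^r$. A zigzag as in Example 14 computes any parity of the bits of $j$ by a bias-free network in $Cr^2\mathcal N_1$. The Fourier coefficients of $\omega$ have absolute sum at most $\sqrt d$. So (4) holds with a bias-free $\ell_\omega\in Cr^2\sqrt d\,\mathcal N_1$, which satisfies $(\ell_\omega)_s=\ell_\omega$.

The second construction still has two hidden layers. Its norm bound now requires $ar^2\sqrt d\le cK$. The largest such $d$ has $r=O(\log(\kappa R/\epsilon))$ and is smaller than before by a factor $O(r^4)$. $\square$
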